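# Tight Mixing-Time Bounds for Adaptive Graph-Constrained Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies zero-error identification of up to $k$ defective vertices in an $n$-vertex graph, when tests are noiseless and any connected set may be pooled. Sihag, Tajer, and Mitra showed that two stages and $O(\varpi^2k\log(n/k))$ tests suffice on a regular graph with mixing time $\varpi$ and degree $\Omega(k\varpi^2)$. We determine how far this can be improved. Let $\tau$ be the relaxation time, which is $\Theta(1+\varpi/\log n)$ on regular graphs. On every unweighted regular graph, whatever its degree, $O(k\log(en/k)+k\tau^{\alpha})$ tests suffice, where $\alpha=1$ for two stages, $\alpha=2/3$ for three, and $\alpha=1/2$ for four. We construct graphs showing that all three bounds are tight and that further stages do not improve the worst case. These lower bounds hold when $k$ and $\tau$ exceed absolute constants, $n\ge k\tau^2$, and, for three stages, $k\ge\tau^{1/6}$. Under similar size conditions, we also find the worst-case cost on weighted graphs, the worst-case cost of plain random-walk pools, and the order of the minimum degree at which the dependence on mixing disappears.**

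***Index Terms*—Adaptive algorithms, connected partitions, group testing, lower bounds, mixing time.**

## I. Introduction

Group testing locates up to $k$ defective items among $n$ by asking whether chosen pools contain a defective. With unrestricted pools, two stages of parallel tests attain the counting bound $\Theta(k\log(en/k))$ [2]. Further adaptivity then saves at most a constant factor.

In network tomography and related applications, the items are the vertices of a graph and a pool must be traced by a walk. Sihag, Tajer, and Mitra [1] brought the two-stage method to this setting. Their first stage tests random walks, and their second tests the remaining candidates individually. Let $\varpi$ be the mixing time, $\rho$ the ratio of the extreme stationary probabilities, $\nu$ the minimum weighted degree, and $[w,1]$ the range of the edge weights. Their guarantee is

$$O\!\left(\rho\varpi^2k\log\frac nk\right)\text{ tests, provided that }k=O\!\left(\frac{\nu w}{\rho\varpi^2}\right).\tag{1}$$

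This leaves three questions. Must the mixing time multiply the counting bound? Must the degree grow with $k$? Are two stages still as good as many? We show that each answer is no.

### A. Related Literature

*Adaptivity:* The method of shrinking the candidate set and then testing it individually follows De Bonis, Gąsieniec, and Vaccaro [2]. For connected pools, Karbasi and Zadimoghaddam [6] gave a fully adaptive constant-factor approximation and also considered a multi-stage variant. To our knowledge, (1) is the best previous two-stage guarantee in terms of mixing, and no matching lower bound in this parameter was known.

*Pooling constraints:* Non-adaptive testing on graphs was studied by Harvey *et al.* [4] and by Cheraghchi *et al.* [3]. The latter introduced random-walk pools, along with the factor $\varpi^2$ and the degree condition. Spang and Wootters [5] removed this factor for non-adaptive testing of defective *edges* when the edge expansion is $\Omega(k)$. Our lower bounds build on the observation that defectives can hide the region they surround, as in [5, Proposition 4.3]. Attaching arbitrary neighbors to a connected set, which we use in Theorem 4, is the hub idea of Wang *et al.* [7].

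*Connected partitions:* Our partition lemma combines the balanced crown decomposition of Casel *et al.* [8] with the rounding method of Lenstra, Shmoys, and Tardos [9].

### B. Contributions

We show that *the cost of slow mixing is additive*, and we find its worst-case order for every number of stages $s\ge2$. On unweighted regular graphs with relaxation time at most $\tau$, the answer is as follows.

| Stages | Worst-case number of tests | For $k=\lceil n^{\xi}\rceil$, $0<\xi<1$: largest $c$ for which $\varpi\le\log^c n$ guarantees $O(k\log n)$ tests |
|---|---|---|
| 2 | $\Theta(k\log\frac{en}k+k\tau)$ | $2$ |
| 3 | $\Theta(k\log\frac{en}k+k\tau^{2/3})$ | $5/2$ |
| 4 or more | $\Theta(k\log\frac{en}k+k\tau^{1/2})$ | $3$ |

The upper bounds hold for all degrees and all $k$. The lower bounds assume that $k\ge8$, that $\tau$ exceeds an absolute constant, that $n\ge k\tau^2$, and, for three stages, that $k\ge\tau^{1/6}$.

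Theorem 1 gives the corresponding result for weighted graphs. Theorems 3 and 4 show how far the analysis of the algorithm of [1], and the degree condition in (1), can be improved.

## II. Preliminaries

Let $G=(V,E)$ be a connected, non-bipartite simple graph on $n$ vertices with positive edge weights $w_{ij}$. Write $d_i=\sum_jw_{ij}$ and $\rho=d_{\max}/d_{\min}$, which is $\pi_{\mathsf{ratio}}$ in [1]. *Regular* always means unweighted and degree-regular. The defective set $K\subseteq V$ has size at most $k$, where $1\le k\le n$. Logarithms are natural.

*Definition 1 (Pool):* A pool is a nonempty set of vertices that induces a connected subgraph. Its test is positive exactly when it meets $K$.

Pools are thus the vertex sets of walks, as in [3] and [1, Algorithm 1]. Definition 6 of [1] mentions induced paths and cycles, but its algorithm does not impose that restriction. We do not cap the pool size. Our lower bounds remain valid for any narrower class of pools.

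*Definition 2 (Test complexity):* An $s$-stage strategy performs $s$ batches of tests, each determined by the earlier outcomes, and must identify every $K$. The least worst-case number of tests is $T_s(G,k)$. With no limit on the number of stages, it is $T_\infty(G,k)$.

A random design that works for all $K$ with positive probability, as in [1], yields such a strategy.

*Definition 3 (Relaxation and mixing times):* The random walk $\Pi_{ij}=w_{ij}/d_i$ has stationary distribution $\pi_i\propto d_i$ and eigenvalues $1>\eta_2\ge\dots\ge\eta_n$. With $\eta=\max(|\eta_2|,|\eta_n|)$, the relaxation time is $\tau=1/(1-\eta)$. Following [1], the mixing time $\varpi$ is the first time from which all transition probabilities stay within $\pi_{\max}/n$ of their limits.

These quantities satisfy

$$(\tau-1)\log\frac1{\pi_{\max}}\le\varpi\le\left\lceil\tau\log(n^2\sqrt\rho)\right\rceil.\tag{2}$$

For the left inequality, apply $\Pi^\varpi$ to an eigenvector with eigenvalue $\pm\eta$ and look at its largest absolute entry. This gives $\eta^\varpi\le\pi_{\max}$, and $\log(1/\eta)\le1/(\tau-1)$. The right inequality follows from the spectral bound $|(\Pi^z)_{ij}-\pi_j|\le\sqrt\rho\,\eta^z$ [13].

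*Definition 4 ($(n,\tau)$-graph):* An $(n,\tau)$-graph has between $n/2$ and $n$ vertices and relaxation time at most $\tau$.

Throughout, $\tau_0$ is a sufficiently large absolute constant.

## III. Graph-Constrained Pooling

The candidates left by random-walk pools can number about $k\rho\tau$. A union bound over all sets of this size costs a logarithmic factor per candidate. We therefore enlarge each walk by whole blocks of about $\rho\tau$ vertices, so that the union bound runs over only $O(k)$ blocks.

### A. Random Walk Over the Graph

The variational formula for $\eta_2$ gives, for every $f\in\mathbb R^V$,

$$\mathcal E(f):=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2\ge\frac{d_{\min}}{\tau}\min_c\sum_i(f_i-c)^2.\tag{3}$$

Set $t=\lceil2\rho\tau\rceil$. Define a lazy walk by $Q_{ij}=w_{ij}/(2d_{\max})$ for $i\ne j$ and $Q_{ii}=1-d_i/(2d_{\max})$. Its stationary distribution is uniform. By laziness and (3), its nontrivial eigenvalues lie in $[0,1-1/t]$.

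We use the following standard estimate, which goes back to [10].

*Lemma 1 (Hitting):* Suppose a reversible chain has stationary distribution $p$ and second largest eigenvalue at most $1-\gamma$, where $0<\gamma\le1$. Then $\ell$ consecutive positions of the stationary chain all avoid a set $L$ with probability at most $e^{-\gamma\ell p(L)}$.

*Proof:* See Appendix A. □

### B. Pool Construction

*Lemma 2 (Connected blocks):* For each integer $1\le\lambda\le n$, the set $V$ has a partition into connected blocks whose sizes are at least $\lambda$ and at most

1. $3\lambda+t$, for every $G$;
2. $4\nu\lambda$, if $G$ is $\nu$-regular;
3. $4\lambda$, if $G$ is $\nu$-regular and $\lambda\le\nu$.

*Proof:* See Appendix A. □

Fix $s\in\{2,3,4\}$ and put $u=\min(t,n)$. We use partitions $\mathcal P_1,\dots,\mathcal P_s$ into connected blocks, with the sizes at level $i$ in $[\lambda_i,\phi_i]$. The first has $\lambda_1=u$ and $\phi_1=4u$. It comes from Lemma 2 if $t\le n$, and is $\{V\}$ otherwise. The last consists of the singletons. The partitions need not be nested.

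Let $b_i=\lceil\phi_i/\lambda_{i+1}\rceil$. Any $j$ blocks at level $i+1$ meet at least $j/b_i$ blocks at level $i$. By Hall's theorem, we can give each block at level $i+1$ a *parent* at level $i$ that it meets, so that no parent has more than $b_i$ children.

*Definition 5 (Hull):* The hull of a block is its union with all its descendants.

Hulls are connected, because each child meets its parent. A vertex belongs to one block per level, and hence to at most four hulls at any given level.

*Definition 6 (Thickened walk):* Run the stationary $Q$-walk $v_0,v_1,\dots,v_{(\ell-1)t}$. *Mark* the blocks of $\mathcal P_1$ containing $v_0,v_t,\dots,v_{(\ell-1)t}$. The thickened walk is the pool formed by the visited vertices and the hulls of the marked blocks.

## IV. Algorithms and Main Results

The $s$-stage algorithm has two parts.

1. **Filtration (stage 1):** If $|\mathcal P_1|\le400k$, retain all its blocks without testing. Otherwise, test $T_{\mathsf F}$ independent thickened walks with $\ell=\lfloor n/(68kt)\rfloor$. Retain the blocks that are not marked by any negative pool.
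2. **Refinement (stages $i=2,\dots,s$):** Test the hull of each child of a block retained at level $i-1$. Retain the children with positive tests.

The output is the set of retained singletons.

*Lemma 3 (Cost):* The algorithm always outputs $K$. Let $0<\epsilon<1$ and $T_{\mathsf F}=\lceil401k\log_2(en/k)+\log_2(1/\epsilon)\rceil$. With probability at least $1-\epsilon$, simultaneously for all $K$, the number of tests is at most

$$T_{\mathsf F}+400k\,(b_1+\dots+b_{s-1}).\tag{4}$$

*Proof:* See Appendix B. □

### A. Weighted Graphs

*Theorem 1 (Additive cost of mixing):*

1. Every $G$ satisfies $T_2(G,k)=O\big(k\log\frac{en}k+k\rho\tau\big)$.
2. For $\rho\ge2$, $\tau\ge\tau_0$, $k\ge8$, and $n\ge k\rho\tau$, some weighted $(n,\tau)$-graph with degree ratio $\rho$ satisfies $T_\infty(G,k)=\Omega\big(k\log\frac{en}k+k\rho\tau\big)$.

*Proof:* See Appendices B and D. □

*Remark 1 (Sparse graphs):* Two stages attain the counting bound, up to a constant, whenever $\rho\tau=O(\log(en/k))$. This includes cubic graphs with bounded relaxation time, for every $k$.

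*Remark 2 (Pooling capacity):* Our two-stage pools have at most $n/k$ vertices. On regular graphs, [1] uses pools of size $O(n/(k\varpi))$. Under that cap, merely covering $V$ takes $\Omega(k\varpi)$ tests, so our bounds require larger pools in general.

*Remark 3 (Inhibitors):* In the model of [1], a pool containing one of up to $r$ inhibitors returns a recognizable third outcome. Treat that outcome as positive and replace $k$ by $k+r$. The final individual tests then separate inhibitors from defectives. Hence the upper bound of Theorem 1, with $k+r$ in place of $k$, holds in that model with two stages.

### B. Regular Graphs

Put $\alpha_2=1$, $\alpha_3=2/3$, and $\alpha_s=1/2$ for $4\le s\le\infty$.

*Theorem 2 (Stages versus tests):* Let $2\le s\le\infty$.

1. Every regular $G$ satisfies $T_s(G,k)=O\big(k\log\frac{en}k+k\tau^{\alpha_s}\big)$.
2. Let $\tau\ge\tau_0$, $k\ge8$, and $n\ge k\tau^2$. If $s=3$, assume also that $k\ge\tau^{1/6}$. Then some regular $(n,\tau)$-graph satisfies $T_s(G,k)=\Omega\big(k\log\frac{en}k+k\tau^{\alpha_s}\big)$.

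*Proof:* See Appendices B and D. □

*Corollary 1 (Mixing-time thresholds):* Fix $0<\xi<1$ and $c>1$, and let $k=\lceil n^\xi\rceil$. As $n\to\infty$, the maximum of $T_s(G,k)$ over regular graphs with between $n/2$ and $n$ vertices and $\varpi\le\log^cn$ is

$$\Theta\big(k\log n+k(\log n)^{(c-1)\alpha_s}\big).$$

*Proof:* By (2), these graphs have $\tau=O(\log^{c-1}n)$, and they include every regular $(n,\frac13\log^{c-1}n)$-graph. Apply Theorem 2. □

### C. Plain Walks and the Degree Condition

The *plain-walk algorithm* of [1] tests $T_{\mathsf F}$ independent stationary $\Pi$-walks with $\ell$ positions each. It then individually tests every vertex that lies in no negative pool.

*Theorem 3 (Plain walks):* Let $n\ge k\rho\tau$ and $J=k\rho\tau\log\frac{en}{k\rho\tau}$.

1. For every $G$ and $0<\epsilon<1$, some choice of $\ell$ and $T_{\mathsf F}$ uses $O(J+\log(1/\epsilon))$ tests for all $K$, with probability at least $1-\epsilon$.
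2. For $\rho\ge2$, $\tau\ge\tau_0$, and $k\ge8$, there are a weighted $(n,\tau)$-graph with degree ratio $\rho$ and a set $K$ on which every choice of $\ell$ and $T_{\mathsf F}$ uses $\Omega(J)$ tests with probability greater than $1/2$.

Thus a better analysis replaces $\varpi^2$ in (1) by $\tau$, but the additive bound of Theorem 1 requires a different algorithm.

*Theorem 4 (Degree threshold):*

1. If every vertex has at least $48k\rho\tau$ neighbors, then $T_2(G,k)=O(k\log\frac{en}k)$.
2. For $k\ge\tau\ge\tau_0$ and $n\ge k^2\tau^2$, some unweighted $(n,\tau)$-graph has $\rho=2$, minimum degree $\Omega(k\tau)$, and $T_2(G,k)=\Omega(k\tau)$.

*Proof of Theorems 3 and 4:* See Appendices B and D. □

*Remark 4 (The regime of [1]):* By (2), $\tau=O(\varpi)$. So the condition in (1), with a suitable constant, implies that of Theorem 4, and the entire factor $\rho\varpi^2$ can be removed. In the range of part 2, when $\tau/\log(en/k)\to\infty$, the new degree condition is best possible up to a constant factor.

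## V. Extremal Examples

Each example starts from a *core* graph on $m$ vertices, called *roots*. A separate copy of a rooted graph, called a *branch*, is glued to each root. The *interior* of a branch consists of its non-root vertices.

The $q$-fold *blow-up* of an unweighted graph replaces vertices by independent sets of size $q$ and edges by complete bipartite graphs. It adds only zeros to the spectrum of the walk.

For an absolute $\gamma_0\in(0,1)$, cubic graphs with $\eta_2\le1-\gamma_0$ exist in every even order at least four. This follows from [12] and Cheeger's inequality for large orders, and from connectedness for the finitely many others. Let $F_q$ be the $q$-fold blow-up of such a graph. It is $3q$-regular, and its order $m$ can be any multiple of $2q$ that is at least $4q$.

### A. The Regular Graphs $R(q,h)$

Let $q,h\ge1$ and $a=4q$. A *cell* has $a+3$ vertices:

- $a$ middle vertices, forming a complete graph minus a perfect matching;
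- an apex, adjacent to all middle vertices;
- two further vertices, adjacent to each other and to all middle vertices.

For the branch, take a tree of depth $h$ whose root has $q+1$ children and whose other internal vertices have $a$ children. Make each leaf the apex of its own cell. With core $F_q$, every vertex has degree $a+1$.

A branch has $N=(q+1)a^{h-1}$ cells and at most $(a+4)N\le a^{h+1}$ vertices.

### B. The Weighted Graphs $U(M,\rho)$

Let $2\le\rho\le M$. The core is complete, with edge weights $\rho/(m-1)$. A branch has $M$ disjoint triangles with unit edge weights, each joined to the root by one edge of weight $\rho/M$. The degrees are $2$, $2+\rho/M$, and $2\rho$, so the degree ratio is $\rho$.

### C. The High-Degree Graphs $Z(q,\sigma)$

Use the core $F_q$, and let the branch be a complete graph on $3q+1$ vertices, including its root. Then take the $\sigma$-fold blow-up of the whole graph. The degrees are $3q\sigma$ and $6q\sigma$.

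*Lemma 4 (Relaxation times):* There is an absolute constant $C_0\ge24$ such that these three families have relaxation times at most $C_0a^{h+1}$, $C_0M/\rho$, and $C_0q$, respectively, for every admissible $m$.

*Proof:* See Appendix C. □

## VI. Conclusions

With connected pools, slow mixing adds a term to the counting bound. In the stated parameter ranges, its worst-case order is $k\rho\tau$ on weighted graphs for every $s\ge2$. On regular graphs it falls from $k\tau$ to $k\tau^{2/3}$ to $k\tau^{1/2}$ as the number of stages rises from two to four, and then stops falling. We have not determined the exact order on regular graphs when $n<k\tau^2$, or for three stages when $k<\tau^{1/6}$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $P$ be the transition matrix, and let $P_L$ be $P$ with the rows and columns of $L$ set to zero. Work in $L^2(p)$. If $f$ vanishes on $L$, the spectral gap and Cauchy–Schwarz give

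$$\langle f,Pf\rangle\le(1-\gamma)\|f\|^2+\gamma\langle f,\mathbf 1\rangle^2\le(1-\gamma p(L))\|f\|^2.$$

The operator $P_L$ is self-adjoint and entrywise nonnegative, so its norm is its largest eigenvalue. Hence $\|P_L\|\le1-\gamma p(L)$. The avoidance probability is $\langle\mathbf 1_{V\setminus L},P_L^{\ell-1}\mathbf 1_{V\setminus L}\rangle\le(1-\gamma p(L))^\ell$. □

*Proof of Lemma 2:* Use singletons if $\lambda=1$ and $\{V\}$ if $\lambda>n/2$. Otherwise, apply the balanced crown decomposition theorem [8, Definition 6 and Theorem 7] with unit vertex weights. It states that a connected graph with at least $\lambda$ vertices has a partition $V=C\cup H\cup R$ such that:

- no edge joins $C$ to $R$;
- $R$ is partitioned into connected sets with sizes in $[\lambda,3\lambda-3]$;
- each component of $G[C]$ has fewer than $\lambda$ vertices and is allotted to an adjacent vertex of $H$;
- each $x\in H$, together with its allotted components, comprises at least $\lambda$ vertices.

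This allotment may give some $x$ too much, so we construct a second one. Write $w(D,D')$ for the total weight of the edges between $D$ and $D'$, and put

$$\Lambda=\max_{1\le|D|<\lambda}\frac{d_{\max}|D|}{w(D,V\setminus D)}.$$

Let each component $D$ of $G[C]$ send mass $|D|\,w(D,x)/w(D,V\setminus D)$ to each $x\in H$. All outside neighbors of $D$ lie in $H$, so $D$ sends $|D|$ in total. Each $x$ receives at most $\Lambda d_x/d_{\max}\le\Lambda$.

We round as in [9]. Shift mass alternately around cycles of the bipartite support graph, preserving all totals, until the support is a forest. Root each tree at a vertex of $H$. Assign each component that is a leaf to its parent, which already receives all its mass. Assign every other component to one of its children. Each $x$ gets at most one component of the latter kind, and hence at most $\Lambda+\lambda$ vertices.

Now form a block for each $x\in H$. Starting from $\{x\}$, add components from its first allotment until the size reaches $\lambda$. The size is then below $2\lambda$. Once this is done for every $x$, place all unused components according to the second assignment. Together with the parts of $R$, this gives connected blocks with sizes in $[\lambda,3\lambda+\Lambda]$.

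It remains to bound $\Lambda$. Since $|D|<n/2$, applying (3) to $\mathbf 1_D$ gives $w(D,V\setminus D)\ge d_{\min}|D|/(2\tau)$, so $\Lambda\le t$. If $G$ is $\nu$-regular, then $w(D,V\setminus D)\ge1$ gives $\Lambda\le\nu\lambda$. If also $\lambda\le\nu$, then $w(D,V\setminus D)\ge|D|(\nu+1-|D|)\ge\nu$, so $\Lambda\le\lambda$. □

## Appendix B: Proofs of the Upper Bounds

We use the fact that an $n$-set has at most $(en/j)^j$ subsets of size at most $j$, for $1\le j\le n$.

*Proof of Lemma 3:* If $v\in K$, the hull of every ancestor of $\{v\}$ contains $v$. All these ancestors are therefore retained. The last stage tests singletons, so the output is exactly $K$.

Suppose filtration performs tests. Then $u=t$, $n>400kt$, and $\ell\ge n/(136kt)$.

A fixed vertex is visited by the walk with probability at most $\ell t/n$. It lies in the hulls of at most four blocks of $\mathcal P_1$, each of which is marked with probability at most $4\ell t/n$. A thickened walk thus meets a fixed $K$ with probability at most $17k\ell t/n\le1/4$.

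Fix a family $\mathcal L$ of $400k$ blocks of $\mathcal P_1$. It covers at least $400kt$ vertices. The marking positions follow $Q^t$, whose second eigenvalue is at most $1/e<1/2$. By Lemma 1, no block of $\mathcal L$ is marked with probability at most $e^{-400/272}<1/4$.

Each pool therefore avoids $K$ and marks a block of $\mathcal L$ with probability at least $1/2$. There are at most $(en/k)^{401k}$ pairs $(K,\mathcal L)$. With probability at least $1-\epsilon$, every pair has such a pool, and so fewer than $400k$ blocks are retained for every $K$.

At each later level, at most $4k$ hulls are positive. Thus stage $i+1$ uses at most $400kb_i$ tests, which proves (4). □

*Theorems 1 and 2, part 1:* Fix a successful design from Lemma 3 with $\epsilon=1/2$. Recall that $u\le3\rho\tau$.

- For $s=2$, we have $b_1=4u$ on every graph.
- For $s=3$ and $\nu$-regular $G$, take $\lambda_2=\lceil u^{1/3}\rceil$. Lemma 2 gives $\phi_2\le4\lambda_2^2$, by part 3 if $\lambda_2\le\nu$ and by part 2 otherwise. Thus $b_1,b_2=O(u^{2/3})$.
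- For $s=4$ and $\nu$-regular $G$, take $\lambda_2=\lceil u^{1/2}\rceil$ and $\lambda_3=\min(\nu,\lambda_2)$. The same two cases give $\phi_2\le4\lambda_2\lambda_3$, and part 3 gives $\phi_3\le4\lambda_3$. Thus $b_1,b_2,b_3=O(u^{1/2})$.

Substitute into (4). For $s>4$, use $T_s\le T_4$. □

*Theorem 3, part 1:* Let $j=\lceil12k\rho\tau\rceil$. If $n\le j$, take $T_{\mathsf F}=0$. Otherwise $\pi_{\max}\le\rho/n<1/(12k)$, and we take $\ell=\lfloor1/(4k\pi_{\max})\rfloor\ge1/(8k\pi_{\max})$.

A walk meets $K$ with probability at most $1/4$. A $j$-set $L$ has $\pi(L)\ge j\pi_{\max}/\rho$, so by Lemma 1 it is missed with probability at most $e^{-3/2}<1/4$. There are at most $(en/j)^{2j}$ pairs $(K,L)$. With probability at least $1-\epsilon$, therefore, $\lceil2j\log_2(en/j)+\log_2(1/\epsilon)\rceil$ walks leave fewer than $j$ candidates for every $K$. □

*Theorem 4, part 1:* Every vertex has at least $16kt$ neighbors. Let $X$ be the vertex set of a stationary $Q$-walk with $\lfloor n/(8k)\rfloor\ge n/(16k)$ positions. Independently, put each vertex in a set $Y$ with probability $1/(2k)$. Pool $X$ together with its neighbors in $Y$.

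Fix $K$ and a $k$-set $L$ disjoint from it. With probability at least $\frac12(1-e^{-1/2})>\frac16$, the set $Y$ avoids $K$ and contains some $v\in L$. Given such a $Y$ and $v$, Lemma 1 shows that $X$ avoids $K$ and visits a neighbor of $v$ with probability at least $1-\frac18-\frac1e>\frac12$.

The pool thus avoids $K$ and meets $L$ with probability at least $1/12$. By a union bound over at most $(en/k)^{2k}$ pairs, some $O(k\log(en/k))$ such pools always leave at most $2k-1$ candidates. Test these individually. □

## Appendix C: Proof of Lemma 4

For $Z(q,\sigma)$ it suffices to treat $\sigma=1$, since the blow-up preserves $\eta$. In every family, the core satisfies

$$\mathcal E_{\rm core}(f)\ge\mu\sum_r(f_r-\bar f)^2,$$

where $\bar f$ is the mean over the roots. Here $\mu=3q\gamma_0$ for $F_q$ and $\mu=\rho$ for the complete core.

Fix a breadth-first spanning tree of a branch $\Gamma$ with root $r$. Let $W=\sum_{v\in\Gamma}d_v$, with degrees taken in $G$. For a tree edge $e$, let $W_e$ be the sum of the degrees of the vertices below $e$. Let $P_v$ be the tree path from $r$ to $v$, and set $A=\max_v\sum_{e\in P_v}W_e/w_e\ge1$. Let $W'$ be the total weight of the edges of $\Gamma$ whose ends have equal depth.

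We claim that

$$W'\ge W/10\quad\Longrightarrow\quad\tau=O(A+W/\mu).\tag{5}$$

Write $\nabla_ef$ for the difference of $f$ across $e$. Cauchy–Schwarz gives $(f_v-f_r)^2\le A\sum_{e\in P_v}w_e(\nabla_ef)^2/W_e$. Multiplying by $d_v$ and summing yields

$$\sum_{v\in\Gamma}d_v(f_v-f_r)^2\le A\sum_{e\in\text{tree}}w_e(\nabla_ef)^2.\tag{6}$$

Summing over branches and using the core inequality, we obtain $\sum_vd_v(f_v-\bar f)^2\le2(A+W/\mu)\mathcal E(f)$. Hence $1/(1-\eta_2)\le2(A+W/\mu)$.

For the smallest eigenvalue, let $\mathcal E^+_\Gamma=\sum_{\{x,y\}\in E(\Gamma)}w_{xy}(f_x+f_y)^2$ and $\tilde f_v=(-1)^{\operatorname{depth}(v)}f_v$. Applying (6) to $\tilde f$ gives $\sum_{v\in\Gamma}d_v(\tilde f_v-f_r)^2\le A\mathcal E_\Gamma^+$. An edge $\{x,y\}$ whose ends have equal depth satisfies

$$4f_r^2\le3\big[(f_x+f_y)^2+(\tilde f_x-f_r)^2+(\tilde f_y-f_r)^2\big].$$

Summing over these edges with their weights gives $4W'f_r^2\le3(1+A)\mathcal E^+_\Gamma$. It follows that

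$$\sum_{v\in\Gamma}d_vf_v^2\le2A\mathcal E^+_\Gamma+2Wf_r^2\le(17A+15)\mathcal E^+_\Gamma.$$

Summing over branches and using the variational formula for $\eta_n$ gives $1/(1+\eta_n)\le17A+15$. This proves (5).

We now check the three families.

- In $R(q,h)$, we have $W\le(a+1)(a+4)N$ and $W'\ge Na(a-2)/2\ge W/10$. A tree edge ending at depth $i\le h$ has $W_e\le(a+1)(a+4)a^{h-i}$. A path has at most two further edges, each with $W_e=O(a^2)$. Hence $A$ and $W/\mu$ are $O(a^{h+1})$, uniformly in $q$ and $h$.
- In $U(M,\rho)$, we have $W\le9M$, $W'=M$, and $A\le7M/\rho+2$.
- In $Z(q,1)$, we have $W=9q^2+6q$, $W'=\binom{3q}2\ge W/5$, and $A=3q$.

In each case, (5) gives the stated bound. □

## Appendix D: Proofs of the Lower Bounds

Say that $K$ *shields* a set $S$ if all outside neighbors of $S$ lie in $K$. A pool not contained in $S$ then either avoids $S$ or meets $K$. Consequently, *adding defectives inside a shielded set changes only the outcomes of pools contained in that set.*

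We also use Bassalygo's bound (see [11]), and include its short proof.

*Lemma 5:* If non-adaptive tests on $b$ items distinguish all sets of size at most $\kappa$, then there are at least $\min\{b,\kappa(\kappa+1)/2\}$ tests.

*Proof:* For each item $v$ and each set of at most $\kappa-1$ other items, some test contains $v$ and avoids that set. We derive the bound from this property by induction on $b$. The cases $b=0$ and $\kappa=0$ are trivial.

Fix $v$. If $\{v\}$ is a test, delete that test and the item. The property persists on $b-1$ items. Otherwise $v$ lies in at least $\kappa$ tests, since choosing another item from each of fewer tests would violate the property. Delete $v$ and these tests. The property then holds on $b-1$ items with parameter $\kappa-1$. Both cases give the bound. □

*Choice of sizes:* Put $\tau_0=64C_0$ and $\theta=\tau/C_0\ge64$. Each choice of parameters below has relaxation time at most $\tau$, by Lemma 4. If a branch has $g$ vertices, take the largest admissible $m$ with $mg\le n$. For the core $F_q$, this gives $mg\ge n/2$ whenever $n\ge4qg$. For the complete core, $n\ge2g$ suffices.

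The term $\Omega(k\log(en/k))$ always follows from counting the possible sets $K$, so we prove only the other term.

*Theorem 2, part 2:* We use $R(q,h)$ with $a^{h+1}\le\theta$. Then $g\le\theta$, $4qg\le\theta^2\le n$, and $m\ge n/(2\theta)\ge2k\tau$. We may assume that the strategy uses at most $k\tau$ tests. At least $k$ branches then have no first-stage pool contained in their interior. Call these branches *unseen*.

**Two stages.** Take $q=1$ and the largest $h$ with $4^{h+1}\le\theta$. Then $N>\theta/32$. Let $K_1$ consist of the roots of $k-2$ unseen branches, and let $\mathcal X_2$ be the second stage used on $K_1$.

Consider a cell $B$ in one of these branches. Let $p$ be the parent of its apex, and let $v\in B$. The sets $K_1\cup\{p\}$ and $K_1\cup\{p,v\}$ have the same first-stage outcomes as $K_1$, so $\mathcal X_2$ must distinguish them. Since $p$ shields $B$, some pool of $\mathcal X_2$ lies inside $B$. The cells are disjoint, so

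$$|\mathcal X_2|\ge(k-2)N=\Omega(k\tau).$$

**Three stages.** Take $h=2$ and the largest $q$ with $a^3\le\theta$, so that $a\ge\theta^{1/3}/2$. Put $j=\lfloor k/4\rfloor$. Let $K_1$ consist of the roots of $j$ unseen branches, and let $\mathcal X_2$ be the second stage used on $K_1$.

These roots have $j(q+1)$ children, each carrying $a$ cells. Call a child *busy* if at least $a/2$ of its cells contain a pool of $\mathcal X_2$. If at least $jq$ children are busy, then $|\mathcal X_2|\ge jqa/2=ja^2/8$.

Otherwise, choose a set $K_2$ of $j$ children that are not busy. The input $K'=K_1\cup K_2$ has the same first-stage outcomes as $K_1$, so it also leads to $\mathcal X_2$. Let $\mathcal X_3$ be its third stage. At least $ja/2$ cells below $K_2$ contain no pool of the first two stages, and each is shielded by $K'$.

Fix such a cell $B$. The inputs $K'\cup S$, with $S\subseteq B$ and $|S|\le k-2j$, agree on the first two stages. They also agree on every pool of $\mathcal X_3$ not contained in $B$. The pools of $\mathcal X_3$ inside $B$ must therefore distinguish all these sets $S$.

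Since $k-2j\ge k/2$ and $k^2\ge\tau^{1/3}\ge a$, Lemma 5 requires at least $\min\{a+3,k^2/8\}\ge a/8$ such pools. Thus $|\mathcal X_3|\ge ja^2/16$. In both cases, the strategy uses $\Omega(k\tau^{2/3})$ tests.

**Any number of stages.** Take $h=1$ and the largest $q$ with $a^2\le\theta$. Run the strategy on a set of $k-1$ roots. They shield $(k-1)(q+1)$ disjoint cells. Each of these cells must contain a tested pool, since otherwise adding a defective inside it would leave the whole run unchanged. This gives $\Omega(k\sqrt\tau)$ tests. □

*Theorem 1, part 2:* Use $U(M,\rho)$ with $M=\lfloor\rho\theta\rfloor$. Here $g=3M+1\le4\rho\theta\le n/2$, and

$$\frac mk\ge\frac{n}{8k\rho\theta}\ge\frac{en}{k\rho\tau}.\tag{7}$$

Any $k-1$ roots shield $(k-1)M$ disjoint triangles. As above, each must contain a tested pool, which gives $\Omega(k\rho\tau)$ tests. □

*Theorem 3, part 2:* Use the same graph, and let $K$ be any $k$ roots. We show that the cost is at least $J'=(kM/96)\log(m/k)$ with probability at least $9/16$. By (7), $J'=\Omega(J)$. We may assume that $T_{\mathsf F}\le J'$.

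An *entry* is a start in a triangle, or a step from a root into a triangle, that occurs before the walk meets $K$. From any root outside $K$, the next step hits $K$ with probability at least $k/(2m)$. Whatever its length, a walk therefore makes at most $1+2m/k\le3m/k$ entries in expectation.

By Markov's inequality, with probability at least $3/4$ there are at most $12T_{\mathsf F}m/k$ entries in total. In that event, at least $m/2$ branches receive at most $24T_{\mathsf F}/k$ entries each.

Condition on everything about the walks except which of the $M$ triangles of a branch each excursion uses. These choices are independent and uniform. Each triangle in the branches just described receives no entry with probability at least

$$(1-1/M)^{24T_{\mathsf F}/k}\ge e^{-48T_{\mathsf F}/(kM)}\ge\sqrt{k/m}.$$

These events are independent across branches. Within a branch with $z$ entries they are pairwise nonpositively correlated, since $(1-2/M)^z\le(1-1/M)^{2z}$.

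The number of missed triangles thus has mean at least $(kM/2)\sqrt{m/k}\ge16$ and variance at most its mean. By Chebyshev's inequality, it is at least $(kM/4)\sqrt{m/k}\ge J'$ with conditional probability at least $3/4$. A missed triangle meets no negative pool, so its vertices are tested in the second stage. □

*Theorem 4, part 2:* Use $Z(q,\sigma)$ with $q=\lfloor\theta\rfloor$ and $\sigma=\lfloor k/2\rfloor$. The minimum degree is $3q\sigma=\Omega(k\tau)$. A blown-up branch has $g\le2\theta k$ vertices, so $4qg\le n$ and $m\ge n/(2g)>k\tau$.

If the first stage uses at most $k\tau$ pools, some branch has none of them contained in its interior. Make the $\sigma$ copies of its root defective. They shield the interior, which has $3q\sigma$ vertices, and at least $k/2$ defectives remain available.

Placing these defectives in the interior changes no first-stage outcome. The second-stage pools contained in the interior must therefore distinguish all placements. By Lemma 5, there are at least $\min\{3q\sigma,k^2/8\}=\Omega(k\tau)$ of them. □

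## References

[1] S. Sihag, A. Tajer, and U. Mitra, "Adaptive graph-constrained group testing," *IEEE Trans. Signal Process.*, vol. 70, 2022, doi: 10.1109/TSP.2021.3137026.

[2] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, no. 5, pp. 1253–1270, 2005.

[3] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, pp. 248–262, 2012.

[4] N. J. A. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. W. S. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *Proc. IEEE INFOCOM*, 2007, pp. 697–705.

[5] B. Spang and M. Wootters, "Unconstraining graph-constrained group testing," in *Proc. APPROX/RANDOM*, 2019. Numbering follows arXiv:1809.03589.

[6] A. Karbasi and M. Zadimoghaddam, "Sequential group testing with graph constraints," in *Proc. IEEE Inf. Theory Workshop*, 2012, pp. 292–296.

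[7] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," *IEEE Trans. Inf. Theory*, vol. 61, no. 2, 2015, arXiv:1207.2829.

[8] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, "Balanced crown decomposition for connectivity constraints," in *Proc. Eur. Symp. Algorithms*, 2021. Numbering follows arXiv:2011.04528.

[9] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, pp. 259–271, 1990.

[10] M. Ajtai, J. Komlós, and E. Szemerédi, "Deterministic simulation in LOGSPACE," in *Proc. ACM Symp. Theory Comput.*, 1987, pp. 132–140.

[11] D.-Z. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed. Singapore: World Scientific, 2000.

[12] B. Bollobás, "The isoperimetric number of random regular graphs," *Eur. J. Combin.*, vol. 9, no. 3, pp. 241–244, 1988.

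[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Providence, RI, USA: American Mathematical Society, 2017.
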